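## MINIMAX SMOOTHING BY DIVIDED DIFFERENCES ON ARBITRARY GRIDS IS POLYNOMIAL UP TO ORDER FIVE AND NP-HARD FROM ORDER SIX

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A function is measured with errors at $n$ abscissae. We seek the least change to the data, in a weighted maximum norm, after which the divided differences of order $r$ form at most $k$ sections of constant sign. The orders $r=1$ and $r=2$ give piecewise monotonic and piecewise convex–concave approximation, for which fast algorithms are known. We determine the complexity of the problem for every fixed $r$, when the input consists of $k$ and rational abscissae, data and weights. If $r\le5$, a global minimum can be calculated exactly in polynomial time, although the degree of the polynomial is large. If $r\ge6$, the problem is NP-hard even for equal weights; the hard instances have very unequally spaced abscissae. The algorithm rests on a characterization theorem, valid for all $r$, which provides a solution that touches the two error bounds alternately and whose differences obey a parity rule.

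### 1. INTRODUCTION

Cullinan and Powell [2] proposed to smooth data by making the least change that limits the number of sign changes in the divided differences of a chosen order. The difficulty is that the positions of the sign changes are unknown. For first differences it was overcome by Demetriou and Powell [4] in the least squares case, and by Demetriou [3] for any sum of strictly convex functions of the errors. They showed that a best approximation consists of separately optimal monotonic sections, which dynamic programming can assemble. For second differences there are the least squares methods of Demetriou and Powell [5] and Feng et al. [6], and the minimax algorithm of Cullinan [1].

For higher orders, adjacent sections share too many points for these decompositions to apply. We know of no earlier exact method for any order above two whose worst-case work is polynomial when the number of sections is part of the input. Here we settle the complexity of the minimax problem for every order.

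Let $r\ge1$ be fixed, let $x_1<\dots<x_n$ with $n>r$, and let $\varphi\in\mathbb R^n$ be the data. For $\mathbf y\in\mathbb R^n$ we write

$$c_j(\mathbf y)=y[x_j,\dots,x_{j+r}],\qquad 1\le j\le n-r, \tag{1.1}$$

for the divided differences of order $r$. We call the index of a component of $\mathbf y$ a *point*, and the index of a difference (1.1) a *row*. A *pattern* is a sequence $\sigma$ of signs $\pm$, one for each row. Its *count* is the number of sign changes in $(+,\sigma_1,\sigma_2,\dots)$, and $\mathbf y$ *obeys* $\sigma$ if $\sigma_jc_j(\mathbf y)\ge0$ for all $j$. For $1\le k\le n$, let $\mathbb Y_r(k,n)$ be the set of vectors that obey a pattern of count less than $k$. Thus $\mathbb Y_1(k,n)$ is the feasible set of [3]. Given positive weights $w_i$, the problem is to minimize

$$\Phi(\mathbf y)=\max_{1\le i\le n} w_i|\varphi_i-y_i|,\qquad \mathbf y\in\mathbb Y_r(k,n). \tag{1.2}$$

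We work with the more general *tube problem*. A tube is a set

$$\{\mathbf y: l_i\le y_i\le u_i,\ 1\le i\le n\}, \tag{1.3}$$

and $l_i$ and $u_i$ are its *walls* at $i$. A pattern is *feasible* if its count is less than $k$ and some vector of the tube obeys it. The task is to find a feasible pattern or to report that there is none. Sublevel sets of (1.2) are tubes, and so are those of $\max_i h_i(\varphi_i-y_i)$ for the strictly convex functions $h_i$ of [3].

In statements about complexity all input numbers are rational, and "polynomial" refers to their total binary size. We prove that **the tube problem and (1.2) can be solved in polynomial time if $r\le5$, and that both are NP-hard if $r\ge6$**, the abscissae being part of the input.

The threshold has a simple origin. After the preliminaries of §2, we show in §3 that some solution has its nonzero differences arranged in runs that obey a parity rule. In §4 we show that runs of two or three rows create only polynomially many possibilities, however many such runs there are. All the combinatorial difficulty therefore lies in runs of four or more rows. The parts of the solution on either side of such a run are disjoint if $r\le4$, and otherwise share at most $r-4$ points. If $r=5$, the single shared value can be handled by an exchange argument, which gives the algorithm of §5. If $r\ge6$, two values are shared, and §6 uses them to encode the partition problem. Section 7 contains concluding remarks.

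The characterization theorem is a relative of Karlin's oscillation theorem for Chebyshev systems (see [9]), now for a nonconvex set. Our sign counts are discrete forms of the classical zero counts for splines [11]. Thinning the states of a dynamic program is familiar from approximation schemes [8], but here it causes no loss of optimality. We quote two facts. Linear programs can be solved in polynomial time, and their vertices and optimal values have polynomial size [10]. The partition problem is NP-complete [7].

### 2. GENERIC TUBES AND SIGN CHANGES

For a fixed pattern, the least value of $\Phi$ is the optimal value of a linear program. Two such values are therefore equal or differ by at least $2^{-P}$, where $P$ is polynomial. Hence polynomially many bisection steps, each a tube problem, yield an optimal pattern, and one more linear program yields a best approximation. So an algorithm for the tube problem suffices.

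We call a tube *generic* if every consistent system of equations chosen from

$$c_j(\mathbf y)=0,\qquad y_i=l_i,\qquad y_i=u_i \tag{2.1}$$

is linearly independent. In particular $l_i<u_i$.

We *widen* a tube by moving its walls to $l_i-\epsilon^{2i-1}$ and $u_i+\epsilon^{2i}$. The functionals $c_j$ are independent, so a minimal dependent system contains a wall equation. Its consistency then requires a nonzero polynomial in $\epsilon$ to vanish. Thus the widened tube is generic for all small $\epsilon>0$. For rational input, Cramer's rule shows that an $\epsilon$ of polynomial size suffices.

The least uniform widening that makes a given pattern feasible is the value of a linear program. We may therefore also arrange that widening does not alter the set of feasible patterns. Since $\mathbf y\mapsto c(\mathbf y)$ is onto, each feasible pattern is then obeyed with strict inequalities by some vector of the widened tube.

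Let $A(v)$ be the greatest length of a subsequence of $v$ whose signs alternate strictly. We use repeatedly the following form of Rolle's theorem. If a subsequence of the divided differences of one order goes alternately up and down in $M-1$ strict steps, then the differences of the next order have an alternating subsequence of length $M-1$, whose signs are those of the steps. In particular, an alternating subsequence of length $M$ produces one of length $M-1$ with the same last sign.

A *window* $[a,b]$ consists of at least $r$ consecutive points, and its rows are $a,\dots,b-r$. For a set $K$ of these rows, let $V(K)$ be the space of vectors on the window with $c_j=0$ for $j\notin K$. It has dimension $|K|+r$, and Rolle's theorem gives

$$A(\mathbf e)\le |K|+r,\qquad \mathbf e\in V(K). \tag{2.2}$$

**Lemma 1.** *Let $Z$ be a set of $|K|+r-1$ points. Suppose that the members of $V(K)$ that vanish on $Z$ are the multiples of one vector $\mathbf e\ne0$. If $e_i\neq0$, then $\mathbf e$ is a limit of members of $V(K)$ whose signs alternate strictly on $Z\cup\{i\}$. Further, the sign of $\mathbf e$ can be chosen so that, for all $i$ and $j$,*

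$$(-1)^{\#\{z\in Z:\,z>i\}}\,e_i\ge0, \tag{2.3}$$

$$(-1)^{\#\{l\in K:\,l\ge j\}}\,e[x_j,\dots,x_{j+r-1}]\ge0,\qquad (-1)^{\#\{l\in K:\,l>j\}}\,c_j(\mathbf e)\ge0. \tag{2.4}$$

*Proof.* By counting dimensions, members of $V(K)$ take arbitrary values on $Z$. This gives the first assertion.

Choose the sign so that (2.3) holds strictly at one point $i$. If it failed at a point $i'$, a perturbation of $\mathbf e$ would alternate on $Z\cup\{i,i'\}$, contrary to (2.2).

The perturbations that alternate on $Z\cup\{i\}$ end with a positive sign. So their differences of order $r-1$ have an alternating subsequence of length $|K|+1$ that ends with a positive sign. These differences change only at the rows of $K$. Passing to the limit gives the first inequality of (2.4), which implies the second. $\square$

### 3. THE CHARACTERIZATION THEOREM

A *scheme* on a window consists of a sign $\sigma_j$ for each row, a set $K$ of rows called *knots*, and a set $Z$ of points called *contacts*, each assigned to one of its walls. Its *equations* state that $c_j=0$ for $j\notin K$ and that each contact lies on its wall. Its *cell* is the set of vectors on the window that lie in the tube, obey $\sigma$ and satisfy the equations. Its *dimension* is that of the solution space of the homogeneous equations. A scheme restricts to any subwindow.

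A *run* is a maximal set of consecutive knots, and it is *long* if it has at least four rows. A scheme is *alternating* if it has the following properties.

- **(S1)** Consecutive contacts are assigned to opposite walls.
- **(S2)** Two rows that are not knots have the same sign if and only if the number of knots between them is even.
- **(S3)** If $\sigma_j\ne\sigma_{j+1}$, then both $j$ and $j+1$ are knots.

Consider a run of an alternating scheme that contains neither the first nor the last row. By (S2) and (S3) it cannot have length one. If it has length two, it contains no sign change. If it has length three, it contains exactly one.

**Theorem 1.** *Let $r\geq1$, and let a tube with real walls have a feasible pattern. Then there is an alternating scheme on $[1,n]$ whose pattern has count less than $k$, whose cell is nonempty, and whose equations form a square nonsingular system.*

*Proof.* There are finitely many schemes. By widening the tube and letting $\epsilon\to0$, it is therefore enough to treat a generic tube.

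Let $F_0$ be the compact set of members of $\mathbb Y_r(k,n)$ in the tube, and let $d_1=1$. For $i=1,\dots,n$, let $F_i$ consist of the members of $F_{i-1}$ that maximize $d_iy_i$. If the resulting $y_i$ lies on the wall towards which $d_i$ points, put $i$ into $Z$ and set $d_{i+1}=-d_i$. Otherwise set $d_{i+1}=d_i$. Let $\mathbf y$ be the single member of $F_n$, and let $K=\{j:c_j(\mathbf y)\ne0\}$. Then (S1) holds, and the equations are independent by genericity.

Call $\mathbf e\ne0$ *improving* if it vanishes on $Z$ and $d_ie_i\ge0$ for all $i$. For small $t>0$ the vector $\mathbf y+t\mathbf e$ then lies in the tube. It cannot belong to $\mathbb Y_r(k,n)$, because this would contradict the choice of $y_i$ at the first point with $e_i\ne0$. In particular, $V(K)$ contains no improving vector.

Suppose that $|Z|<|K|+r$. If $|Z|<r$, then the values of the polynomial $\prod_{z\in Z}(x_z-x)$ form an improving vector in $V(K)$. If $|Z|\ge r$, then each nonzero homogeneous solution has $c_j\neq0$ at some knot. We can therefore remove knots one at a time, lowering the dimension by one each time, until it is one. Now (2.3) provides an improving vector in $V(K)$. These contradictions show that the system is square.

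Next let $j\notin K$. Lemma 1, applied to $K\cup\{j\}$, provides an improving vector $\mathbf e$, and $c_j(\mathbf e)\ne0$ by nonsingularity. By (2.3) and (2.4), the sign of $c_j(\mathbf e)$ is

$$\tau_j=(-1)^{|Z|+\#\{l\in K:\,l>j\}}.$$

Since $\mathbf y+t\mathbf e\notin\mathbb Y_r(k,n)$, inserting $\tau_j$ at row $j$ increases the number of sign changes in the sequence formed by $+$ and the nonzero $c_l(\mathbf y)$. Hence the preceding term of this sequence has sign $-\tau_j$, and so has the following term if there is one.

Set $\sigma_j=-\tau_j$ for $j\notin K$, and let $\sigma_j$ be the sign of $c_j(\mathbf y)$ for $j\in K$. Then (S2) and (S3) hold, and the count of $\sigma$ is less than $k$. $\square$

### 4. RESTRICTING THE NUMBER OF SCHEMES

Runs of length two and three can be placed in exponentially many ways. This section shows that few of these placements give a nonempty cell. The reason is that the difference of two such vectors oscillates no more than if they had the same knots.

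**Lemma 2.** *Suppose that, in each of two alternating schemes, an interval $J$ of rows begins and ends with rows that are not knots and contains no long run. Suppose that on $J$ the schemes have the same first sign, the same number $\kappa$ of knots and the same number $m$ of sign changes. Let $c$ and $c'$ be sequences on $J$ that vanish off the respective knots and agree weakly with the respective signs $\sigma$ and $\sigma'$. Then $A(c'-c)\le\kappa$.*

*Proof.* We may assume that the first sign is $+$. Since $c$ and $c'$ can be interchanged, it suffices to bound alternating subsequences of $c'-c$ that begin with a negative term.

Choose signs $\rho_j$ with $\rho_j(c'_j-c_j)\ge0$. We can take $\rho_j=\sigma'_j$ unless $j$ is a knot of the first scheme and $\sigma_j=\sigma_j'$. As $\rho$ begins with $+$, the length in question is at most the number of sign changes of $\rho$.

Take a run of the first scheme together with its two neighbouring rows, at which $\rho=\sigma'$. On these rows the numbers of sign changes of $\rho$ and $\sigma'$ have the same parity, and the former is at most four. It could exceed the latter by four only if the run had length three, $\sigma'$ were constant, and $\rho$ differed from $\sigma'$ at both ends of the run. That would require $\sigma=\sigma'$ at both ends, whereas $\sigma$ has opposite signs there.

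So each run adds at most two sign changes. There are $(\kappa-m)/2$ runs, and hence $\rho$ has at most $m+(\kappa-m)=\kappa$ sign changes. $\square$

We call a scheme *admissible* if it is alternating, its cell is nonempty, it has at most seven long runs, and its restriction to every subwindow has dimension at most $2r$.

**Theorem 2.** *For every fixed $r$, a generic rational tube has only polynomially many admissible schemes, and they can be listed in polynomial time.*

*Proof.* Fix a window and an admissible scheme on it, and choose a vertex $\mathbf y$ of the cell. Let $K^*$ be the set of rows with $c_j(\mathbf y)\ne0$, and let $z_1<\dots<z_M$ be all the points at which $\mathbf y$ lies on a wall. The equations (2.1) that hold at $\mathbf y$ determine it, and they are independent. Hence $M=|K^*|+r$, and members of $V(K^*)$ take arbitrary values at the $z_\mu$.

A *defect* is a knot outside $K^*$, or a point $z_\mu$ that is not a contact. The number of defects equals the dimension of the scheme, so it is at most $2r$. We *mark* each run that is long, contains a defect, or contains the first or last row. We also mark $z_1$, each defective $z_\mu$, and the neighbours $z_{\mu\pm1}$ of each defective $z_\mu$. We record:

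- the defects, and the signs at the defective knots;
- the ends of the marked runs;
- the first sign and the numbers of knots and sign changes in each interval of rows that remains when the marked runs are removed;
- the index $\mu$, the position and the wall of each marked $z_\mu$.

The record consists of a bounded number of integers not exceeding $n$. Together with $\mathbf y$ it determines the scheme. So it suffices to show that the record determines $\mathbf y$.

Let $\mathbf y'\neq\mathbf y$ have the same record, with wall points $z'_\mu$, and put $\mathbf e=\mathbf y'-\mathbf y$. The record determines $M$ and, by (S1), the wall for each index $\mu$. Both vectors lie in the tube. Therefore $e\ge0$ at $z_\mu$ and $e\le0$ at $z_\mu'$ if this wall is the lower one, and the reverse holds if it is the upper one.

We construct $M+1$ increasing points at which the signs of $\mathbf e$ alternate weakly. If $z_\mu=z'_\mu$ for all $\mu$, take these zeros of $\mathbf e$ and one point where $e\ne0$. Otherwise start with two points $z_\nu\ne z'_\nu$, and extend to the right by one point of each higher index, as follows. Let the last chosen point have index $\mu$.

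If $z_\mu\ne z'_\mu$, then $z_\mu$ is unmarked, so the indices $\mu$ and $\mu+1$ have opposite walls. We take the next wall point of the same vector. If $z_\mu=z'_\mu$, then both $z_{\mu+1}$ and $z'_{\mu+1}$ lie to the right, and we take the one whose wall inequality gives the required sign. We extend to the left in the same way.

Every chosen point at which $e=0$ is one of the $z_\mu$. Hence a small perturbation $\tilde{\mathbf y}\in V(K^*)$ of $\mathbf y$, which preserves the signs of $c(\mathbf y)$, satisfies $A(\mathbf y'-\tilde{\mathbf y})\ge M+1$. By Rolle's theorem,

$$A\big(c(\mathbf y'-\tilde{\mathbf y})\big)\ge|K^*|+1 .$$

However, each marked run contributes at most its number of nondefective rows to the left-hand side. By Lemma 2, each remaining interval contributes at most its number of knots. The total is $|K^*|$, which is a contradiction.

Restrictions of admissible schemes are admissible. We can therefore list them by starting from windows of $r$ points and appending one point at a time. Each scheme has at most twelve extensions, and each is tested by linear algebra and linear programming. $\square$

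### 5. THE ALGORITHM FOR ORDERS UP TO FIVE

Theorem 2 lets us cross any stretch of the data that contains few long runs. It remains to show that most partial solutions can be discarded when long runs accumulate.

Let $r=5$. A scheme of dimension one on $[a,b]$ is a *channel* if there are points $p<p'$ with the following properties. Each of $[a,p]$, $[p,p']$ and $[p',b]$ has at least six points and carries a restriction of dimension one. The rows $p-4,\dots,p-1$ and $p'-4,\dots,p'-1$ are knots.

**Lemma 3.** *Every restriction of the scheme of Theorem 1 has dimension at most $2r$. If $r\le5$, then between the first and last of any seven consecutive long runs lie the rows of a window on which the restriction has dimension zero or is a channel.*

*Proof.* Suppose that a homogeneous solution on a window vanishes at the first $r$ and the last $r$ points. Its extension by zero solves the homogeneous equations on $[1,n]$, so it is zero. This proves the first assertion.

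Call the window whose rows lie between two consecutive long runs a *piece*. If $r\le4$, then every row outside a piece that involves one of its points is a knot. So every homogeneous solution on the piece extends by zero, and the piece has dimension zero.

If $r=5$, the same extension is possible for a window spanned by consecutive pieces, provided that the solution vanishes at the two end points. Such a window thus has dimension at most two. Assume that none of our six pieces has dimension zero.

The equations are independent, so the dimension of a window is its number of points minus its number of equations. If two windows of dimensions $d$ and $d'$ are joined across a long run, the result therefore has dimension at least $d+d'-1$. Equality requires a run of length four. It follows that there is at most one exception among the six pieces and five joining runs, an exception being a piece of dimension above one or a join at which equality fails. Either the first three or the last three pieces therefore form a channel. $\square$

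The next lemma is the step that is special to $r=5$. It allows us to pass from one member of the cell of a channel to another, in one direction, without changing the pattern. The constant in it does not depend on the abscissae.

**Lemma 4.** *Let $r=5$, let the tube be generic, and let $\mathbf e$ span the homogeneous solutions of an admissible channel. There are numbers $\chi_i\in[0,1]$, equal to $0$ at the first five points and to $1$ at the last five, such that the vector with components $g_i=\chi_ie_i$ satisfies*

$$|c_j(\mathbf g)|\le5\,|c_j(\mathbf e)|,\qquad j\in K. \tag{5.1}$$

*Further, the numbers $\sigma_jc_j(\mathbf g)$, $j\notin K$, are all nonnegative or all nonpositive.*

*Proof.* If $e_p=0$, let $\chi$ jump from $0$ to $1$ at $p$. Then $\mathbf g$ is a homogeneous solution, so it equals $0$ or $\mathbf e$, and the assertions hold. The case $e_{p'}=0$ is the same.

Otherwise Lemma 1 applies to each of the three windows. Put $L=x_{p'}-x_p$. Let $\chi$ be $0$ up to $p$, be $1$ from $p'$ onwards, and be linear in $x$ between. Then $\mathbf g=0$ on $[a,p]$ and $\mathbf g=\mathbf e$ on $[p',b]$, which disposes of the rows of these windows.

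For a row of $[p,p']$, Leibniz's rule gives

$$c_j(\mathbf g)=\chi_jc_j(\mathbf e)+e[x_{j+1},\dots,x_{j+5}]/L .$$

By (2.4), the fourth differences change sign weakly at every knot. At a knot the last term is therefore at most $|c_j(\mathbf e)|$ in modulus, and (5.1) follows. At the other rows only the last term remains. Its sign follows the parity of the number of knots, as does $\sigma_j$ by (S2). This proves the last assertion of the lemma.

It remains to prove (5.1) for the two runs of length four. We may take $e_p>0$. Put

$$f_m=(-1)^me[x_p,\dots,x_{p+m}],\qquad f'_m=e[x_{p-m},\dots,x_p].$$

We claim that

$$f_m\ge0,\qquad f'_m\ge0,\qquad f_{m-1}\le mLf_m,\qquad 1\le m\le4. \tag{5.2}$$

Consider $[a,p]$ or $[p,p']$, and let it have $\kappa$ knots. By Lemma 1 and continuity, we may replace $\mathbf e$ by a vector with the same permitted knots that alternates strictly at $p$ and the $\kappa+4$ contacts. By Rolle's theorem, its differences of order $m\le5$ have $A=\kappa+5-m$ exactly. Their first and last nonzero terms thus have the signs that Rolle's theorem predicts. This gives the first two inequalities.

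For the third, let $v$ and $w$ be the differences of orders $m-1$ and $m$ on $[p,p']$, both multiplied by $(-1)^{m-1}$. We may assume $v_p=f_{m-1}>0$, and we have $w_p=-f_m$. Let $M=A(v)=\kappa+6-m\geq2$, and let $z$ be the first index with $v_z<0$. From $z$ onwards, $w$ has $M-2$ alternating terms, beginning with a positive one if $M>2$.

If $w_i<w_p$ for some $p<i<z$, then $w$ goes alternately down and up in $M-1$ steps. This is impossible, since the differences of order $m+1$ have $A=M-2$. Hence

$$0>v_z=v_p+\sum_{i=p}^{z-1}(x_{i+m}-x_i)w_i\ge f_{m-1}-mLf_m,$$

and (5.2) is proved.

Let $N_m$ equal $(x-x_p)\cdots(x-x_{p+m-1})$ at the points from $p$ onwards, and zero elsewhere. Let $N'_m$ equal $(x-x_p)\cdots(x-x_{p-m+1})$ at the points up to $p$, and zero elsewhere. On $[p-4,p+4]$, Newton's formula gives

$$\mathbf e=e_p+\sum_{m=1}^4(-1)^mf_mN_m+\sum_{m=1}^4f'_mN'_m,\qquad L\mathbf g=\sum_{m=1}^4e[x_{p+1},\dots,x_{p+m}]\,N_m .$$

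The only nonzero difference of $N_m$ of order $m+1$ is positive and starts at $p-1$. The only one of $N_m'$ is negative and starts at $p-m$. Further differencing shows that $(-1)^mc_j(N_m)$ and $c_j(N'_m)$ all have weakly the sign $(-1)^{p-1-j}$. There is thus no cancellation, and

$$|c_j(\mathbf e)|\ge\sum_{m=1}^4f_m|c_j(N_m)|,\qquad p-4\le j\le p-1 .$$

By (5.2), we have $|e[x_{p+1},\dots,x_{p+m}]|=|f_{m-1}-(x_{p+m}-x_p)f_m|\le4Lf_m$. Therefore $|c_j(\mathbf g)|\le4|c_j(\mathbf e)|$ on this run. The reflected argument gives $|c_j(\mathbf e-\mathbf g)|\le4|c_j(\mathbf e)|$ on the run at $p'$, which completes the proof. $\square$

A *landmark* is an admissible scheme that has dimension zero or is a channel. Its cell is a point or a segment, and we write it as

$$\mathbf y(s)=\mathbf y(0)+s\mathbf e,\qquad 0\le s\le1,$$

with $\mathbf e=\mathbf g=0$ in the case of a point. We orient a segment so that the numbers $\sigma_jc_j(\mathbf g)$, $j\notin K$, are nonnegative. Suppose that

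$$s'\le s,\qquad s'\pm5(s-s')\in[0,1]. \tag{5.3}$$

Then the vector

$$\mathbf y(s')+(s-s')\mathbf g \tag{5.4}$$

agrees with $\mathbf y(s')$ at the first $r$ points and with $\mathbf y(s)$ at the last $r$ points. It lies between these vectors, and hence in the tube. It also obeys $\sigma$. Indeed, by (5.1) its difference at any knot equals that of some member of the cell, and the orientation takes care of the other rows.

Let the window of a landmark begin at $a$, and let $\pi$ be a sequence of signs for the rows $1,\dots,a-1$. We say that $\pi$ *reaches* $s$ if some vector on $[1,a+r-1]$ lies in the tube, obeys $\pi$, and agrees with $\mathbf y(s)$ on $[a,a+r-1]$. The values reached form a closed interval, possibly empty, whose ends are optimal values of linear programs. So there is a number $\theta\in(0,\frac12)$ of polynomial size such that no such end, for any landmark and any $\pi$, lies in $(0,\theta]$ or $[1-\theta,1)$.

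We cover $[\theta,1-\theta]$ by $O(\log(1/\theta))$ closed intervals, each of length at most one fifth of its distance from $\{0,1\}$. These intervals and the four points $0,\theta,1-\theta,1$ are called *classes*.

Finally, a *link* is a sequence of signs on consecutive rows that either has at most $r$ terms, or becomes the sign sequence of an admissible scheme when its first $r$ terms are removed. By Theorem 2 there are polynomially many links.

**Algorithm 1** (The tube problem for $r\le5$).

*Step 0.* Widen the tube as in §2. List the landmarks and links. Let $\Pi_1$ contain only the empty sequence, and set $a=2$.

*Step 1.* Form the *candidates* $\pi\lambda$, where $\pi\in\Pi_b$ for some $b<a$ and $\lambda$ is a link on the rows $b,\dots,a-1$. If $a=n-r+1$, go to Step 4.

*Step 2.* For each landmark that begins at $a$, calculate the values that each candidate reaches.

*Step 3.* For each such landmark, each class and each count, consider the candidates with that count that reach a value in the class. If there are any, put into $\Pi_a$ one that reaches the least such value. Increase $a$ by one and go to Step 1.

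*Step 4.* Test the candidates by linear programming. Return a feasible one, or report that there is none. $\square$

**Theorem 3.** *If $1\le r\le5$, then Algorithm 1 solves the tube problem with rational input in polynomial time. Hence a global minimizer of (1.2) can be calculated exactly in polynomial time.*

*Proof.* Each $|\Pi_a|$ is at most the product of the numbers of landmarks, classes and counts. The work is therefore polynomial, and any pattern returned is feasible.

Suppose that a feasible pattern exists. Let $b$ be the largest index such that some $\pi\in\Pi_b$ is the beginning of a feasible pattern. Choose a vector of the widened tube that obeys this pattern strictly. Shrink the tube at the points $1,\dots,b+r-1$ to the values of this vector, and apply Theorem 1 to the new tube.

We obtain a scheme, with a vector $\mathbf y^*$ in its cell, whose pattern $\sigma$ is feasible. By strictness, $\sigma$ begins with $\pi$. The walls from $b+r$ onwards are unchanged. So by Lemma 3 every restriction to a window in $[b+r,n]$ that has at most seven long runs is admissible.

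If the rows from $b+r$ onwards contain at most seven long runs, then $\sigma$ consists of $\pi$ followed by a link, and Step 4 finds a feasible pattern.

Otherwise Lemma 3, applied to the first seven of them, provides a landmark that begins at some $a>b$. The sequence $\pi^*=(\sigma_1,\dots,\sigma_{a-1})$ is a candidate. It reaches a value $s$ such that $\mathbf y^*=\mathbf y(s)$ on the window of the landmark.

We claim that some $\pi'\in\Pi_a$, with the same count as $\pi^*$, reaches a value $s'$ that satisfies (5.3). If $s$ lies in a class, this follows from Step 3. If $0<s<\theta$, then a candidate reaches $s$ if and only if it reaches $\theta$, so we can take $s'=s$. The case $1-\theta<s<1$ is similar.

Now join the vector by which $\pi'$ reaches $s'$, the vector (5.4), and the remainder of $\mathbf y^*$. Consecutive parts agree at $r$ points. The result thus lies in the tube and obeys $(\pi',\sigma_a,\dots,\sigma_{n-r})$. Equal counts imply equal last signs, so this pattern has the same count as $\sigma$ and is feasible. This contradicts the choice of $b$.

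The assertion about (1.2) follows from §2. $\square$

### 6. ORDERS SIX AND HIGHER

Let $r\ge6$. We construct a cluster of abscissae at which a solution must choose between two runs of length four. The two choices affect the later data in different ways, but they transmit earlier effects almost identically.

Put

$$\omega_j(x)=\prod_{l=1}^{r-1}(x-x_{j+l}),\qquad \gamma_j=(x_{j+r}-x_j)\,c_j .$$

The polynomials of degree less than $r$ that interpolate a vector on $[j+1,j+r]$ and on $[j,j+r-1]$ differ by $\gamma_j\omega_j$. Let $\omega_j^+$ equal $\omega_j$ at the points after $j$ and zero elsewhere. It has $\gamma_j=1$, and all its other differences of order $r$ vanish.

A *cluster* at $p$ consists of the abscissae $p+\eta t$, $1\le t\le r+6$, where $\eta>0$ is small. When discussing one cluster we number points and rows so that $x_t=p+\eta t$. Write $\nabla\omega_j=\omega_j-\omega_{j+1}$. For $1\le j\le j+m\le6$, the polynomial $\nabla^m\omega_j$ has degree $r-1-m$ and a positive leading coefficient, and

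$$\eta^{-m}\nabla^m\omega_j=\frac{(r-1)!}{(r-1-m)!}\,(x-p)^{r-1-m}+O(\eta). \tag{6.1}$$

The two choices are given by

$$g^1=(1,-5,11,1,0,0),\qquad g^0=(0,0,1,11,-5,1),$$

which satisfy $\sum_j(g^1_j-g_j^0)\omega_j=\nabla^5\omega_1$.

**Lemma 5.** *There is a constant $\epsilon_0>0$ with the following property. Let a window consist of a cluster and $r$ points on each side. Let $P$ and $Q$, of degree less than $r$, interpolate a vector $\mathbf z$ at the first and the last $r$ points. Suppose that*

$$Q-P=\beta\sum_{j=1}^6(g_j^1+\epsilon_j)\,\omega_j+R, \tag{6.2}$$

*where $\beta>0$, $|\epsilon_j|\le\epsilon_0$ and $\deg R\le r-6$. Then either $c(\mathbf z)$ has a subsequence with signs $(-,+,-)$, or it has exactly one negative term, which is in row $2$ or row $5$ and has positive neighbours.*

*Proof.* Assume that there is no subsequence $(-,+,-)$. We have

$$\sum_j g^1_j\omega_j=4\omega_3+4\omega_4-2\nabla^2\omega_1+3\nabla^3\omega_1 .$$

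So for small $\epsilon_0$ there are $\lambda_3,\lambda_4>0$ such that $Q-P-\lambda_3\omega_3-\lambda_4\omega_4$ has degree $r-3$ and a negative leading coefficient. The vector $\mathbf w=\mathbf z-P-\lambda_3\omega_3^+-\lambda_4\omega_4^+$ equals this polynomial at the last $r$ points and vanishes at the first $r$ points. Its differences of order $r-2$ thus contain a negative term, and those of orders $r-2$ and $r-1$ begin and end with zero. By Rolle's theorem, $c(\mathbf w)$ has signs $(-,+,-)$ at some rows $j_1<j_2<j_3$.

Now $c(\mathbf z)$ exceeds $c(\mathbf w)$ in rows $3$ and $4$ and equals it elsewhere. So exactly one of $j_1$ and $j_3$ lies in $\{3,4\}$. Reflecting the abscissae and multiplying $\mathbf z$ by $(-1)^r$ reverses $c(\mathbf z)$. It preserves (6.2), because $\nabla^5\omega_1$ has degree $r-6$. We may therefore assume that $j_3\in\{3,4\}$. Then $j_2\le3$ and $c_{j_1}(\mathbf z)<0<c_{j_2}(\mathbf z)$, so

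$$c_j(\mathbf z)\ge0,\qquad j\ge j_2. \tag{6.3}$$

It suffices to prove that $c_1(\mathbf z)>0>c_2(\mathbf z)$. For then $j_2=3$, and no row before row $1$ can be negative.

For $0\le m\le5$, let $v^{(m)}$ be the divided differences of $\mathbf z-P$ of order $r-5+m$. We scale them by positive constants so that, within the cluster, they equal the forward differences divided by $\beta(r-1)!\,\eta^{r-1}$. There $v_j^{(m+1)}=v^{(m)}_{j+1}-v_j^{(m)}$. For $m\le4$ the sequence $v^{(m)}$ begins with zero, so a subsequence $(-,+,-)$ would pass to the next order. Hence no $v^{(m)}$ has one.

Let $\tilde v^{(m)}$ be the same differences of $\mathbf z-Q$. For $m\le4$ they end with zero. Hence (6.3) gives $(-1)^{5-m}\tilde v^{(m)}_j\ge0$ for $j\ge3$, by descending induction on $m$. The corresponding scaled difference of $\beta\omega_j$ at index $5$ is $\binom{4-j}{4-m}$. So (6.2) shows that $v_5^{(m)}-\tilde v_5^{(m)}$ equals $0$, $1$ and $-2$ for $m=0,1,2$, up to $O(\epsilon_0)$. Therefore the inequalities

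$$v_j^{(m-1)}\le O(\epsilon_0),\qquad v_j^{(m)}\ge1-O(\epsilon_0),\qquad v_j^{(m+1)}<0,\qquad j=6-m, \tag{6.4}$$

hold for $m=1$.

Suppose that they hold for some $m\le4$. If $v^{(m-1)}_{j-1}<0$, then $v^{(m)}$ starts at zero, becomes negative, is positive at $j$, and then decreases. This would give $v^{(m+1)}$ a subsequence $(-,+,-)$. So $v^{(m-1)}_{j-1}\ge0$, and consequently

$$v^{(m)}_{j-1}\le O(\epsilon_0),\qquad v^{(m+1)}_{j-1}\ge1-O(\epsilon_0).$$

For $m<4$ these inequalities and $v_j^{(m+1)}<0$ give (6.4) for $m+1$. For $m=4$ they give $v_1^{(5)}>0>v_2^{(5)}$, as required. $\square$

**Theorem 4.** *For every fixed $r\ge6$, the following problem is NP-complete. Given rational abscissae, data and $\delta$, and an integer $k$, decide whether some $\mathbf y\in\mathbb Y_r(k,n)$ satisfies $\max_i|\varphi_i-y_i|\le\delta$.*

*Proof.* A feasible pattern is a certificate, so the problem is in NP. The partition problem asks whether $\sum_{i=1}^N\pm a_i=0$ has a solution, for given positive integers $a_i$. We may take them to be even. We set $k=2N+1$.

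*The abscissae.* Put $p_i=(r+1)i$ and $B_i=\{p_i+1,\dots,p_i+r\}$ for $0\le i\le N$. We use the sets $B_i$, a cluster at each of $p_1,\dots,p_N$, and two integers $s<s'$ beyond $B_N$ that are chosen below. The $i$th *zone* is the window from $B_{i-1}$ to $B_i$. Each row except the last two belongs to exactly one zone. Let $Z$ consist of $B_0$ and the first four points of each other $B_i$, so that $|Z|=4N+r$.

*The reference vectors.* In cluster $i$, let $U_i^1$ be the span of $\omega_1,\dots,\omega_4$, and let $U_i^0$ be that of $\omega_3,\dots,\omega_6$. By (6.1), both have bases within $O(\eta)$ of $(x-p_i)^{r-4},\dots,(x-p_i)^{r-1}$. For parameters $\alpha_i$ and $\beta_i>0$, define

$$J_i^0=\beta_i\sum_jg^0_j\omega_j-\alpha_i\eta\,\omega_5\in U_i^0,\qquad J_i^1=J_i^0+\beta_i\nabla^5\omega_1+\alpha_i\eta\,\nabla^4\omega_1\in U_i^1 .$$

Then $\eta^{-5}(J_i^1-J_i^0)=H_i+O(\eta)$, where

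$$H_i=\alpha_i'(x-p_i)^{r-5}+\beta_i'(x-p_i)^{r-6},$$

and $\alpha_i'$ and $\beta_i'$ are fixed positive multiples of $\alpha_i$ and $\beta_i$.

Let $\bar{\mathbf y}$ vanish on $B_0$. Let its numbers $\gamma_j$ be the coefficients of the $J^0_i$, and zero in all other rows. For $\zeta\in\{0,1\}^N$, let $K^\zeta$ consist of the $4N$ rows that define the spaces $U_i^{\zeta_i}$. Let $\mathbf y^\zeta\in V(K^\zeta)$ agree with $\bar{\mathbf y}$ on $Z$, and let $E_i$ interpolate $\eta^{-5}(\mathbf y^\zeta-\bar{\mathbf y})$ on $B_i$. These conditions say that $E_0=0$, that $E_i$ vanishes at the first four points of $B_i$, and that

$$E_i-E_{i-1}-\zeta_i\eta^{-5}(J_i^1-J_i^0)\in U_i^{\zeta_i}. \tag{6.5}$$

As $\eta\to0$, relation (6.5) becomes

$$E_i\equiv E_{i-1}+\zeta_iH_i \pmod{(x-p_i)^{r-4}} .$$

With the four zeros, this is a nonsingular Hermite interpolation problem. So for small $\eta$, interpolation on $Z$ from $V(K^\zeta)$ is nonsingular, and

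$$E_N=\sum_{i=1}^N\zeta_i\,T_iH_i+O(\eta), \tag{6.6}$$

where the linear maps $T_i$ do not depend on $\zeta$.

Each $T_i$ is injective on polynomials of degree less than $r-4$. Indeed, a nonzero polynomial of degree less than $r$ with four zeros cannot also have a zero of order $r-4$ at the next cluster. Thus $F_i=T_i(x-p_i)^{r-5}$ and $G_i=T_i(x-p_i)^{r-6}$ are independent, and

$$F_i(s)G_i(s')-F_i(s')G_i(s),\qquad F_i(s)+F_i(s')$$

are nonzero polynomials in $(s,s')$. A search of a grid of side $2Nr+1$ finds $s<s'$ at which none of these $2N$ polynomials vanishes.

The equations $T_iH_i(s)=a_i$ and $T_iH_i(s')=-a_i$ then have a solution, and it has $\beta'_i\neq0$. Changing its sign if necessary, we obtain $\beta_i>0$ and

$$T_iH_i(s)=b_i,\qquad T_iH_i(s')=-b_i,\qquad b_i=\pm a_i. \tag{6.7}$$

Put $t=\frac12\sum b_i$, which is an integer. The partition problem is solvable if and only if $\sum\zeta_ib_i=t$ for some $\zeta$.

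By (6.1) and (6.5), the numbers $\gamma_j$ of $\mathbf y^\zeta$ in cluster $i$ are $\beta_ig_j^{\zeta_i}+O(\eta)$. They vanish outside $K^\zeta$, so $\mathbf y^\zeta\in\mathbb Y_r(k,n)$ for small $\eta$. Within a cluster $\omega_1,\dots,\omega_6$ are $O(\eta^{r-1})$. Hence $|y^\zeta-\bar y|\le\Lambda\eta^5$ at all points, for a number $\Lambda\ge1$ that is independent of $\eta$ and $\zeta$.

*The data.* Put $\delta=\Lambda\eta^5$, and choose $\varphi$ so that the tube $\varphi\pm\delta$ is placed as follows. On $Z$, the vector $\bar{\mathbf y}$ lies alternately on the two walls, ending with the lower one. The upper walls at $s$ and $s'$ are $\bar y+\eta^5(t+\frac12)$ and $\bar y+\eta^5(-t+\frac12)$. Elsewhere $\varphi=\bar{\mathbf y}$.

All constants here, including $\Lambda$ and $1/\beta_i$, arise from $O(N)$ linear maps of fixed dimension with entries of polynomial size. They are at most $2^{P}$ with $P$ polynomial, uniformly in $\zeta$. So an $\eta$ of polynomial size meets every smallness requirement above and below, and the construction takes polynomial time.

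*Equivalence.* If $\sum\zeta_ib_i=t$, then (6.6) and (6.7) show that $\mathbf y^\zeta$ lies in the tube.

Conversely, let $\mathbf z\in\mathbb Y_r(k,n)$ lie in the tube. In zone $i$ it satisfies $Q-P=J_i^0+O(\eta^5)$. By (6.1), the error term is a combination of the $\nabla^m\omega_1$, $0\le m\le4$, with coefficients $O(\eta)$, plus a polynomial of degree at most $r-6$. So Lemma 5 applies to every zone. In either of its cases the zone contains both a subsequence $(-,+)$ and a subsequence $(+,-)$.

If one zone contained $(-,+,-)$, or if one of the last two rows were negative, then $c(\mathbf z)$ would have an alternating subsequence of length $2N+1$ beginning with a negative term. This is excluded by $k=2N+1$. Hence there is a $\zeta$ such that $c_j(\mathbf z)\ge0$ for all $j\notin K^\zeta$.

Suppose that $z<y^\zeta$ at $s$ or at $s'$. The signs of $\mathbf z-\mathbf y^\zeta$ alternate weakly on $Z$, the last being nonnegative. After a small perturbation of $\mathbf y^\zeta$ within $V(K^\zeta)$, we thus have $4N+r+1$ strictly alternating signs, the last being negative. By Rolle's theorem, $c(\mathbf z-\mathbf y^\zeta)$ then has $2N+1$ negative terms, no two adjacent. But its negative terms lie in $K^\zeta$, which consists of $N$ runs of length four. This is impossible.

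Therefore $\mathbf y^\zeta$ does not exceed the upper walls at $s$ and $s'$. By (6.6) and (6.7), we have $|\sum\zeta_ib_i-t|\le\frac12+O(\eta)<1$. So the partition problem is solvable. $\square$

### 7. CONCLUDING REMARKS

Unless P = NP, minimax smoothing on arbitrary rational abscissae can be done in polynomial time precisely when the order of the differences is at most five. For these orders, Theorem 3 also gives the least number of sections that is compatible with prescribed error bounds.

The convention that the first section is nonnegative is immaterial. To remove it, apply the algorithm to both $\varphi$ and $-\varphi$. In Theorem 4, add an initial point whose datum forces the first difference of order $r$ to be positive.

The results have three limitations. The bound in Theorem 2 has a large degree, and we have not implemented Algorithm 1, so we make no claim about its practical speed. The instances of Theorem 4 have an exponentially large mesh ratio, and we do not determine the complexity for $r\ge6$ on equally spaced abscissae. Finally, the arguments use the fact that the sublevel sets of the distance are tubes, so they do not apply to the sums of convex functions considered in [3].
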